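# The Label Complexity of Maximizing Recall with Precision Constraints: A Linear Bound and a Trichotomy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A classifier that triggers a special action must often meet a precision target, and among the candidates that meet it one wants the highest recall. Bennett, Chickering, Meek and Zhu observed that overlapping candidates can share labels, but their guarantees still grow with the number of candidates. We determine what governs the worst-case label cost for an arbitrary, possibly infinite, class. It is the *chain length* $L$, the size of the largest triangular submatrix of the prediction matrix. At fixed tolerances, $\Theta(L)$ labels are necessary and sufficient, with no logarithmic factor and with constants independent of the class. Without adaptivity, the cost at tolerance $\gamma$ is $\Theta(L\log(2L)/\gamma^2)$ for every class. As a function of the corpus size $N$, the cost of every class is bounded, $\Theta(\log N)$ or $\Theta(N)$, and we characterize the three cases.

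**Keywords**

precision constraints; label complexity; chain length; adaptive sampling

## 1. INTRODUCTION

A system that displays an instant answer, merges two records or discards a message pays heavily for false positives. Its designer therefore fixes a minimum precision and seeks the qualifying classifier that finds the most positives. Predictions on a test corpus are cheap, but each true label requires a human judgment.

Bennett, Chickering, Meek and Zhu [4] formalized this task as a bandit problem in which one label informs every classifier that predicts the labeled item to be positive. Sharing labels gave large savings in their experiments. Their bounds did not reflect these savings: the best is of order $m\log m$ for $m$ candidates at fixed tolerances. In practice $m$ is often enormous. Tuning $d$ thresholds on $N$ items gives about $N^d$ candidates, and deciding which of $d$ rules to switch on gives $2^d$.

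In this paper we ask what should replace $m$. In ordinary classification the answer is the VC dimension. That answer fails here, because precision is measured relative to the classifier's own positive set, which may be tiny. We show that the right quantity is the chain length of the class.

Chain length is known to control a related sparsification problem up to logarithmic factors [6, 7]. Our main contribution is an adaptive algorithm whose cost is *linear* in it. Thus the linear cost that median elimination [8] achieves for independent arms is attainable under every pattern of overlap. We also determine the non-adaptive cost up to a constant factor, and we classify the possible dependence on corpus size.

Our results concern the number of labels. We make no claim about running time.

## 2. PROBLEM SETTING

A *class* $\mathcal H$ is a family of subsets of a feature space, with at least one nonempty member. A *corpus* $X$ is a finite set of items with known features and unknown labels $y\in\{0,1\}^X$. Labels are arbitrary, and items with equal features may have different labels. An algorithm learns $y_x$ by querying $x$.

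We identify a classifier $h$ with the set of items that it predicts positive. Its *reach* is $R(h)=\sum_{x\in h}y_x$ and its *precision* is $\mathrm{pr}(h)=R(h)/|h|$. Maximizing reach is the same as maximizing recall. The empty classifier is always available and has precision 1.

The user supplies a threshold $\tau\in(0,1)$ and tolerances $\gamma\in(0,\tau)$ and $\epsilon\in(0,1)$. Let $R^*$ be the largest reach among classifiers of precision at least $\tau$. Following [4], the algorithm must return $h\in\mathcal H\cup\{\emptyset\}$ with

$$\mathrm{pr}(h)\ge\tau-\gamma,\qquad R(h)\ge(1-\epsilon)R^*. \tag{1}$$

Let $Q(N)$ be the least number of queries with which a randomized algorithm can achieve (1) with probability at least $0.9$, on every corpus of at most $N$ items and every labeling. Define $Q_{\rm na}(N)$ in the same way for *non-adaptive* algorithms, which choose all their queries before seeing any label.

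A *chain* of length $k$ consists of features $x_1,\dots,x_k$ and classifiers $h_1,\dots,h_k$ with $x_i\in h_i$ and $x_j\notin h_i$ for all $j>i$. It is a *star* if $x_j\notin h_i$ for all $j\ne i$. The *chain length* $L$ and the *star number* $s$ are the suprema of the respective lengths, so $s\le L\le|\mathcal H|$. Put

$$s_N=\min(s,N),\qquad D=\min\{L,\ s_N\ln(eN/s_N)\},\qquad \eta=\min(\gamma,\epsilon).$$

**THEOREM 1 (LABEL COMPLEXITY).** *There are positive constants $c_\tau,C_\tau$, depending only on $\tau$, for which the following hold for every class.*

*(a) For all $N,\gamma,\epsilon$,*

$$Q(N)\le C_\tau\frac{D\ln(2/\eta)}{\eta^3},\qquad Q(N)\le Q_{\rm na}(N)\le C_\tau\frac{D\ln(2D)}{\eta^2}.$$

*(b) If $L<\infty$, $\gamma\le\min(\tau,1-\tau)/8$ and $N$ is large enough, then*

$$Q(N)\ge c_\tau\frac{L}{\gamma^2},\qquad Q_{\rm na}(N)\ge c_\tau\frac{L\ln(2L)}{\gamma^2}.$$

*(c) For a fixed class and fixed $\tau,\gamma,\epsilon$, as $N\to\infty$,*

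$$Q(N)=\begin{cases}\Theta(1)&\text{if }L<\infty,\\ \Theta(\log N)&\text{if }s<\infty\text{ and }L=\infty,\\ \Theta(N)&\text{if }s=\infty.\end{cases}$$

*Moreover, for each finite $s$ some class with star number $s$ has $Q(N)\ge c_\tau s\ln(eN/s)$ for all $N\ge s$.*

Sections 3 and 4 prove (a). Section 5 proves the rest.

## 3. PROBLEM APPROACH

Fix a corpus. For a vector $v$, write $v(A)=\sum_{x\in A}v_x$. Let $\mu_h$ be the uniform distribution on $h$, with $\mu_\emptyset=0$. Let $\mathcal Z$ be the convex hull of these vectors, and let $u_x=\max_h\mu_h(x)$. Every $z\in\mathcal Z$ satisfies $z\le u$ and $z(X)\le1$. Below, $C$ denotes an absolute constant whose value may change.

**LEMMA 1.** *$u(X)\le D$.*

*Proof:* List the nonempty classifiers by increasing size, and charge $u_x$ to the first one that contains $x$. Each is charged at most 1. The charged classifiers, with one newly covered item each, form a chain. Hence $u(X)\le L$.

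Next, take a minimal subfamily that covers the union of the classifiers of size at most $k$. Each member has a private item, so the subfamily forms a star, and the union has at most $s_Nk$ items. The $i$th largest entry of $u$ is therefore at most $\min(1,s_N/i)$. Summing gives $u(X)\le s_N\ln(eN/s_N)$. □

Estimating every precision costs an extra logarithm, because a few small classifiers will have unusually large errors. Our approach is to estimate mixtures of classifiers after capping the mass that they place on each item. The logarithm then depends only on the total cap.

**THEOREM 2 (CAPPED SAMPLING).** *There is an absolute constant $C_0$ with the following property. Let $\theta\ge2$ and $0<\beta\le1$, and let $a\ge0$ satisfy $a(X)\le\theta$. Put $n=\lceil C_0D\beta^{-2}\ln\theta\rceil$. There is a random vector $c\ge0$ with at most $n$ nonzero entries and $\mathbb Ec_x=1$ for all $x$, such that for every fixed $\ell\in[0,1]^X$,*

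$$\mathbb E\sup_{z\in\mathcal Z}\Big|\sum_x(c_x-1)\ell_x\min(z_x,a_x)\Big|\le\beta, \tag{2}$$

$$\max_h\ \mathbb E\Big|\sum_x(c_x-1)\ell_x\mu_h(x)\Big|\le\beta. \tag{3}$$

The law of $c$ does not depend on $\ell$, so $c$ can be drawn without knowing any labels.

The proof uses three standard facts. Throughout, $\sigma$ is a vector of independent uniform signs, and $\mathrm{Ent}$ is Shannon entropy in nats.

* **Sauer's lemma [19].** A family of VC dimension at most $d$, where $d\ge1$, has at most $e^{\lambda(k)}$ traces on $k$ points. Here $\lambda(k)=k$ for $k\le d$ and $\lambda(k)=d\ln(ek/d)$ for $k>d$.
* **Contraction [16, Theorem 4.12].** If each $\phi_x$ is 1-Lipschitz and $\phi_x(0)=0$, then for any bounded set of vectors $f$, $\mathbb E\sup_f|\sum\sigma_x\phi_x(f_x)|\le2\,\mathbb E\sup_f|\sum\sigma_xf_x|$.
* **Entropy bound** (compare [18]). For any finitely valued random vector $Y$, coupled arbitrarily with $\sigma$,
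$$\mathbb E\langle\sigma,Y\rangle\le\sqrt{2\,\mathrm{Ent}(Y)\,\mathbb E\|Y\|_2^2}. \tag{4}$$
Indeed, sub-Gaussianity gives $\mathbb E[\langle\sigma,v\rangle\mid Y=v]\le\|v\|_2\sqrt{2\ln(1/\Pr(Y=v))}$. Average over $v$ and apply Cauchy–Schwarz.

### 3.1 Union-Closed Families

In this subsection, $\mathcal U$ is a family of subsets of $[n]$ that contains $\emptyset$, is closed under unions, and has VC dimension at most $d$, where $d\ge1$.

A random member of $\mathcal U$ that rarely contains any given point must have low entropy, since otherwise a union of independent copies would violate Sauer's lemma. This idea is due to Brakensiek and Guruswami [6] and builds on Gilmer [9]. We refine it by bounding variance and entropy separately at every scale.

**LEMMA 2.** *Let $U$ be a random member of $\mathcal U$, coupled arbitrarily with $\sigma$. Suppose $\Pr(x\in U)\le q$ for every $x$, where $0<q\le1$. Then for every $t\in[0,1]^n$,*

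$$\mathbb E\sum_{x\in U}t_x\sigma_x\le Cq\sqrt{dn\ln(2/q)}.$$

*Proof:* Let $b$ be the binary entropy function. Given $p_1,\dots,p_K\in[0,1]$, put $w=\prod_i(1-p_i)$ and $w_i=\prod_{j\ne i}(1-p_j)$. We first show that

$$\sum_iw_ip_i(1-p_i)\le b(w),\qquad \sum_iw_ib(p_i)\le(2+\ln K)\,b(w). \tag{5}$$

By continuity we may assume $0<p_i<1$. The sum $S=\sum_i p_i$ satisfies $S\ge1-w$ and $wS\le w\ln(1/w)\le1-w$. The first sum in (5) equals $wS$, which proves the first inequality.

For the second, use $p\ln(1/p)\le(1-p)p\ln(e/p)$ and then Jensen's inequality:

$$\sum_iw_ib(p_i)\le w\ln\frac1w+w\sum_ip_i\ln\frac e{p_i}\le w\ln\frac1w+wS\ln\frac{eK}S.$$

The last term is at most $\ln(eK)\,w\ln\frac1w+(1-w)\ln\frac1{1-w}$. This proves (5).

Now list the points in an independent uniformly random order $x_1,\dots,x_n$. Let $f_k$ be the conditional expectation of the vector $1_U$, given the order and $U\cap\{x_1,\dots,x_k\}$. Put

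$$P_k=f_{k-1}(x_k),\qquad G_k=\mathbb EP_k(1-P_k),\qquad H_k=\mathbb E\,b(P_k).$$

The order is exchangeable, and conditioning reduces expected variance. Hence $G_k$ is nonincreasing, and $\mathbb E\|1_U-f_k\|_2^2=(n-k)G_{k+1}$ for $k<n$.

Take $K=\lfloor1/(2q)\rfloor+1$ independent copies of $U$, and let $V\in\mathcal U$ be their union. Let $P_j^1,\dots,P_j^K$ be the corresponding copies of $P_j$, all for the same order. Given the order, these are independent and have mean at most $q$. Thus each $w_i$ formed from them is conditionally independent of $P_j^i$ and has conditional mean at least $1-(K-1)q\ge1/2$.

Apply the entropy chain rule to $V$, conditioning at each step on the earlier traces of all $K$ copies. With Sauer's lemma, this gives

$$\lambda(k)\ge\mathrm{Ent}\big(V\cap\{x_1,\dots,x_k\}\mid\text{order}\big)\ge\sum_{j\le k}\mathbb E\,b\Big(\prod_i(1-P^i_j)\Big).$$

By (5), we conclude that

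$$kG_k\le\sum_{j\le k}G_j\le\frac{2\lambda(k)}K,\qquad \sum_{j\le k}H_j\le\frac{2(2+\ln K)\lambda(k)}K. \tag{6}$$

Finally, let $k_j=\min(2^j-1,n)$ and write $1_U=f_0+\sum_{j\ge0}(f_{k_{j+1}}-f_{k_j})$. The vector $f_0$ is deterministic and contributes nothing. By (6), the $j$th increment has expected squared norm at most $2n\lambda(2^j)/(K2^j)$. Its entropy given the order is at most $2(2+\ln K)\lambda(2^{j+1})/K$. Multiplying coordinates by $t_x$ increases neither quantity. Apply (4) conditionally on the order, then Cauchy–Schwarz:

$$\mathbb E\sum_{x\in U}t_x\sigma_x\le\frac{C\sqrt{n(2+\ln K)}}K\sum_{j\ge0}\frac{\lambda(2^{j+1})}{2^{j/2}}.$$

The last sum is at most $C\sqrt d$, and $1/(2q)\le K\le 2/q$. □

The next lemma replaces the condition on marginals by a condition on size, at the price of setting aside a quarter of the points.

**LEMMA 3.** *For $p>0$, let $\mathcal F=\{f\in\mathrm{conv}\{1_U:U\in\mathcal U\}:\sum_xf_x\le pn\}$. There is a set $A\subseteq[n]$ with $|A|\ge3n/4$ such that*

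$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{x\in A}\sigma_xf_x\Big|\le Cp\sqrt{dn\ln(2+1/p)}.$$

*Proof:* For $t\in[0,1]^n$, let $f^{t,\sigma}$ be the average of the vertices $f$ of the polytope $\mathcal F$, weighted in proportion to $\exp(\Lambda\sum_xt_x\sigma_xf_x)$. Take $\Lambda$ so large that $f^{t,\sigma}$ always comes within $p$ of maximizing $\sum_xt_x\sigma_xf_x$. Put $q_x(t)=\mathbb E_\sigma f_x^{t,\sigma}$.

Consider the map that sends $t$ to the vector with entries $2-q_x(t)/(4p)$, clipped to $[0,1]$. It is continuous, so by Brouwer's theorem it has a fixed point $t$. Let $A=\{x:t_x=1\}$. Since $\sum_xq_x(t)\le pn$, at most $n/4$ points have $q_x(t)>4p$. Hence $|A|\ge3n/4$.

Given $\sigma$, draw $U\in\mathcal U$ with mean $f^{t,\sigma}$. On the support of $t$, its marginals are at most $\min(8p,1)$. Lemma 2, applied to the traces on this support, gives

$$\mathbb E\sup_{f\in\mathcal F}\sum_xt_x\sigma_xf_x\le p+Cp\sqrt{dn\ln(2+1/p)}.$$

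By Jensen's inequality, dropping the terms outside $A$ cannot increase the left side. Since $0\in\mathcal F$, inserting absolute values costs at most a factor of 2. □

### 3.2 Proof of Theorem 2

Start with $c\equiv1$, and repeat the following step while the support of $c$ has more than $n$ items. Let $n_j$ be the support size before step $j=0,1,\dots$. Each step removes exactly $\lfloor n_j/4\rfloor$ items, so the $n_j$ are deterministic. For large $C_0$ we have $n\ge\max(100,s_N)$ and $n_{j+1}\le0.8n_j$. Set

$$\kappa=\frac{16\theta}n,\qquad \alpha(c)=\sum_xc_xa_x,\qquad \nu(c)=\sum_xc_xu_x,\qquad B(c)=1+\sup_{z\in\mathcal Z}\sum_x\min(c_xz_x,\kappa).$$

*A union-closed family.* Before step $j$, the nonzero weights will lie in $\{1,2,4,\dots,2^j\}$. On the support of $c$, let $\mathcal U$ consist of all unions of sets $h\cap\{x:c_x\ge T\}$, for $h\in\mathcal H$ and $T>0$.

Suppose that $\mathcal U$ shatters a set. Then each item $x$ of that set lies in a classifier that contains no other item of the set with weight at least $c_x$. Ordered by increasing weight, the items form a chain, and items of equal weight form a star. Since $j\le4.5\ln(N/s_N)$, the VC dimension of $\mathcal U$ is at most $\min\{L,(j+1)s_N\}\le5D$.

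For $z=\sum_h\rho_h\mu_h\in\mathcal Z$, define $f_x(z)=1-\exp(-c_xz_x/\kappa)$. For nonempty $h$ with $\rho_h>0$, take independent exponential variables $T_h$ of rate $\rho_h/(\kappa|h|)$. The set $\bigcup_h(h\cap\{c\ge T_h\})$ belongs to $\mathcal U$ and contains $x$ with probability $f_x(z)$. Also $\sum_xf_x(z)\le B(c)/\kappa$. So every $f(z)$ lies in the set $\mathcal F$ of Lemma 3 with $p=B(c)/(\kappa n_j)$. Let $A$ be the set given by that lemma.

*The step.* Remove from $A$ the items with $c_xa_x>8\alpha(c)/n_j$ or $c_xu_x>8\nu(c)/n_j$. At least $n_j/2$ items remain. Take $2\lfloor n_j/4\rfloor$ of them, sort them by $c_xa_x$, and pair consecutive items. In each pair, toss an independent fair coin to double one weight and set the other to zero. Call the result $c'$. Each weight is a martingale, so $\mathbb Ec_x=1$ throughout.

Because of the sorting, the differences within pairs sum to at most $8\alpha(c)/n_j$. Hence $\alpha(c')\le(1+8/n_j)\alpha(c)$, and always $\alpha(c)\le e^{40/n}\theta\le2\theta$. In particular, every paired item has $c_xa_x\le\kappa$.

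*Uniform error.* We have

$$\min(c_xz_x,\kappa)=\kappa\min\{-\ln(1-f_x(z)),\,1\}.$$

This is an $e\kappa$-Lipschitz function of $f_x(z)$ that vanishes at zero. For paired items the same holds for $\ell_x\min(c_xz_x,c_xa_x)$, since $c_xa_x\le\kappa$.

Let $g_x(z)$ be either function. Split the paired items into first and second members. Each part carries independent signs, so contraction and Lemma 3 give

$$\mathbb E\Big[\sup_z\Big|\sum_{x\text{ paired}}\Big(\frac{c'_x}{c_x}-1\Big)g_x(z)\Big|\ \Big|\ c\Big]\le\delta_jB(c),\qquad \delta_j=C\sqrt{\frac{D\ln(2+\kappa n_j)}{n_j}}. \tag{7}$$

The $n_j$ decrease geometrically and exceed $n$. Therefore $\sum_j\delta_j\le C\sqrt{D\ln\theta/n}$, which is at most $\beta/6$ for large $C_0$.

Since $\min(c'_xz_x,\kappa)\le(c'_x/c_x)\min(c_xz_x,\kappa)$, the first choice of $g$ in (7) gives $\mathbb EB(c')\le(1+\delta_j)\mathbb EB(c)$. Initially $B\le2$, so $\mathbb EB\le6$ at every step. Summing (7) over the steps with the second choice of $g$ proves (2).

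*A fixed classifier.* The change in $\sum_xc_x\ell_x\mu_h(x)$ at step $j$ has conditional second moment at most

$$\sum_{x\text{ paired}}c_x^2\mu_h(x)^2\le\frac{8\nu(c)}{n_j}\sum_xc_x\mu_h(x).$$

Lemma 1 gives $\mathbb E\nu(c)\le D$, and the last sum has mean at most 1. By Cauchy–Schwarz, the expected absolute change is at most $\sqrt{8D/n_j}$. Summing over $j$ proves (3). □

## 4. ALGORITHMS

Throughout this section, $\beta=\tau\eta/5$ and $\ell=1-y$. Both of our algorithms finish with the same rule. Given nonempty classifiers with estimated precisions $\hat p_h$, `Choose`$(\tau')$ returns a maximizer of $\hat p_h|h|$ subject to $\hat p_h\ge\tau'-\beta$. It returns $\emptyset$ if no classifier meets the constraint.

**LEMMA 4.** *Suppose that all estimates are within $\beta$ of the truth and that $\tau'>2\beta$. Then the output has precision at least $\tau'-2\beta$. Its reach is at least $(1-2\beta/\tau')R(g)$ for every listed $g$ with $\mathrm{pr}(g)\ge\tau'$.*

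*Proof:* The precision bound is immediate. Any such $g$ meets the constraint, so the output $h$ satisfies

$$R(h)\ge\frac{\tau'-2\beta}{\tau'-\beta}\,\hat p_h|h|\ge\frac{\tau'-2\beta}{\tau'-\beta}\,\hat p_g|g|\ge\frac{\tau'-2\beta}{\tau'}R(g).\qquad\square$$

**THEOREM 3 (NON-ADAPTIVE SAMPLE COMPLEXITY).** *$Q_{\rm na}(N)\le CD\ln(2D)/\beta^2$.*

*Proof:* Apply Theorem 2 with $a=u$, $\theta=2D$ and accuracy $\beta/10$. These caps truncate nothing. Label the support of $c$, and set $\hat p_h=1-\sum_xc_x\ell_x\mu_h(x)$. By (2) and Markov's inequality, all estimates are within $\beta$ with probability at least $0.9$. In that case `Choose`$(\tau)$ satisfies (1). □

To remove the factor $\ln D$, we use caps whose total does not depend on $D$, and we treat all mass above a cap as false positives. This pessimistic estimate is safe. If it hides the best classifier, the optimality conditions identify a small region that holds a noticeable part of that classifier. We pass this region to a more accurate sampler, which is affordable because the region is small, and we repeat the idea recursively.

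Set $M=\lceil300/\beta\rceil$, $m_r=M^{r+1}$ and $\theta_r=M^{10(r+1)^2}$. Let $J\ge0$ be the least integer with $\theta_J\ge D$. We construct samplers for the levels $r=J,J-1,\dots,0$, starting from $a^J=u$.

* Sampler $r$ is the law given by Theorem 2 for caps $a^r$, total $\theta_r$ and accuracy $1/m_r$. Its support bound is $n_r=\lceil C_0Dm_r^2\ln\theta_r\rceil$.
* Let $\pi^r_x$ be the probability that $x$ lies in its support. For $r\ge1$, set $a^{r-1}=\theta_{r-1}\pi^r/n_r$. Then $a^{r-1}(X)\le\theta_{r-1}$, as required.

This construction uses no labels. Algorithm 1 maintains regions $X_0,\dots,X_J$ and weight vectors $c^0,\dots,c^J$ as global variables. The regions partition $X$ whenever `Solve` is called.

> **Data:** A level $r$ and a region $Y\subseteq X$.
> **Result:** A pair $(\rho,P)$ produced by `Solve`.
>
> 1. If $r=J$: set $X_J=Y$, draw a fresh $c^J$ from sampler $J$, label its support within $X_J$, and return `Solve`.
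> 2. Set $Z=\emptyset$ and draw $t$ uniformly from $\{1,\dots,m_r\}$.
> 3. Repeat $t$ times:
>    * set $X_r=Y\setminus Z$;
>    * draw a fresh $c^r$ from sampler $r$ and label its support within $X_r$;
>    * set $(\rho,P)=$ `Search`$(r+1,Z)$;
>    * replace $Z$ by $Z\cup(P\cap X_r)$.
> 4. Return the last pair $(\rho,P)$.
>
> **Algorithm 1:** The recursive routine `Search`$(r,Y)$.

To describe `Solve`, define a *claim* to be a pair $(h,p)$ with $h$ nonempty, $p\in[\tau,1]$ and $p|h|$ an integer. List the claims by decreasing *claimed reach* $p|h|$, and append the claim $(\emptyset,1)$. For a distribution $\rho$ on claims, put $z(\rho)=\mathbb E_\rho\mu_h$ and

$$\Phi(\rho)=\sum_{r=0}^J\sum_{x\in X_r}\Big[c^r_x\ell_xz_x(\rho)+\big(z_x(\rho)-a^r_x\big)_+\Big]-\mathbb E_\rho(1-p).$$

This function is convex and depends only on labels already queried. The positive parts vanish identically at level $J$.

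> **Data:** The current regions, weights and labels.
> **Result:** A distribution $\rho$ on claims and a set $P\subseteq X$.
>
> 1. For each $j$, let $\rho_j$ minimize $\Phi$ over distributions on the first $j$ claims.
> 2. Let $j$ be the least index with $\Phi(\rho_j)\le\beta$. It exists because the last claim has value zero.
> 3. If $j=1$, set $P=\emptyset$. Otherwise set $P=\bigcup_{r<J}\{x\in X_r:z_x(\rho_{j-1})\ge a^r_x\}$.
> 4. Return $(\rho_j,P)$.
>
> **Algorithm 2:** The routine `Solve`, which makes no queries.

The full algorithm obtains $\rho$ from `Search`$(0,X)$ and draws $\lceil10/\beta\rceil$ independent claims from it. It samples labels uniformly within each nonempty classifier drawn, taking enough that all these precisions are estimated within $\beta$ with probability $0.99$. It then returns `Choose`$(\tau-3\beta)$.

**THEOREM 4 (CORRECTNESS).** *The full algorithm satisfies (1) with probability at least $0.96$.*

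*Proof:* Fix an optimal classifier $h^*$, taking $h^*=\emptyset$ if $R^*=0$, and write $\mu^*=\mu_{h^*}$. Consider the regions, weights and output $(\rho,P)$ of the last call to `Solve`. Define

$$E_1=\sum_r\sup_{z\in\mathcal Z}\Big|\sum_{x\in X_r}(c^r_x-1)\ell_x\min(z_x,a^r_x)\Big|,$$

$$E_2=\sum_r\Big|\sum_{x\in X_r}(c^r_x-1)\ell_x\mu^*_x\Big|,\qquad E_3=\mu^*(P).$$

*The errors are small.* Each call draws its $t$ at the start. Thus, just before the final $c^r$ is drawn, the history determines both $X_r$ and the fact that this draw is final. Apply Theorem 2 conditionally, with the vector $\ell1_{X_r}$. It shows that $\mathbb EE_1$ and $\mathbb EE_2$ are each at most $\sum_r1/m_r$.

For $r<J$, condition on the history before the final call at level $r$, and imagine running all $m_r$ repetitions of that call. The resulting sets $P\cap X_r$ are pairwise disjoint, because each is removed from all later regions $X_r$. The call returns the output of an independent uniformly chosen repetition. Hence $\mathbb E\mu^*(P\cap X_r)\le1/m_r$.

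Altogether, $\mathbb E(E_1+E_2+E_3)\le6/M\le\beta/50$. So with probability at least $0.98$ we have $E_1+E_2+E_3\le\beta$. We assume this from now on.

*The claims are nearly true on average.* Write $z=z(\rho)$ and split $z_x=\min(z_x,a^r_x)+(z_x-a^r_x)_+$ for $x\in X_r$. Since $c^r\ge0$ and $0\le\ell\le1$,

$$\mathbb E_\rho[p-\mathrm{pr}(h)]=\sum_x\ell_xz_x-\mathbb E_\rho(1-p)\le\Phi(\rho)+E_1\le2\beta. \tag{8}$$

*Every claim in the support of $\rho$ has claimed reach at least $R^*$.* We may assume $R^*>0$. Let $j^*$ be the index of the claim $(h^*,\mathrm{pr}(h^*))$, and suppose that `Solve` chose $j>j^*$. Put $\rho'=\rho_{j-1}$ and $z'=z(\rho')$. Then $\Phi(\rho')>\beta$. By optimality, the one-sided derivative of $\Phi$ from $\rho'$ toward claim $j^*$ is nonnegative.

For $r<J$ and $x\in X_r$, the derivative of $(z_x-a_x^r)_+$ in this direction equals

* $\mu^*_x-z'_x$ if $z'_x>a^r_x$;
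* $(\mu^*_x-z'_x)_+$ if $z'_x=a^r_x$;
* zero if $z'_x<a^r_x$.

In each case it is at most $\mu^*_x1_P(x)-(z'_x-a^r_x)_+$. The rest of $\Phi$ is linear. Using $1-\mathrm{pr}(h^*)=\sum_x\ell_x\mu^*_x$, we obtain

$$0\le\sum_r\sum_{x\in X_r}(c^r_x-1)\ell_x\mu^*_x+\mu^*(P)-\Phi(\rho')\le E_2+E_3-\Phi(\rho')<0.$$

This contradiction shows that $j\le j^*$.

*Selecting one classifier.* The variable $1+p-\mathrm{pr}(h)$ is nonnegative. By (8) and Markov's inequality, a claim drawn from $\rho$ satisfies $\mathrm{pr}(h)\ge p-3\beta$ with probability at least $\beta/(1+3\beta)\ge\beta/2$. With probability at least $1-e^{-5}>0.99$, one of the drawn claims does so. Its classifier has precision at least $\tau-3\beta$ and reach at least $(1-3\beta/\tau)R^*$.

If the final estimates are accurate, Lemma 4 shows that the output has precision at least $\tau-5\beta$ and reach at least $(1-5\beta/\tau)R^*$. These bounds imply (1). The failure probabilities sum to at most $0.04$. □

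**THEOREM 5 (ADAPTIVE SAMPLE COMPLEXITY).** *The full algorithm uses at most $CD\beta^{-3}\ln(2/\beta)$ labels in expectation.*

*Proof:* Level 0 uses at most $m_0n_0\le CDM^3\ln M$ labels.

Let $r\ge1$. Every set $P$ returned by `Solve` satisfies $a^{r-1}(P\cap X_{r-1})\le1$, because a vector of total mass at most 1 reaches the caps on that set. A region $Y$ passed to level $r$ is a union of at most $m_{r-1}$ such sets. By the definition of $a^{r-1}$,

$$\pi^r(Y)\le m_{r-1}n_r/\theta_{r-1}.$$

This bounds the conditional expected cost of each fresh draw at level $r$. There are at most $m_0\cdots m_r$ such draws. Since $(r+1)(r+2)/2+3r+2\le8r^2$, their total expected cost is at most

$$m_0\cdots m_r\cdot\frac{m_{r-1}n_r}{\theta_{r-1}}\le CD(r+1)^2M^{-2r^2}\ln M.$$

The sum over $r\ge1$ is $O(D)$, regardless of $J$. By Hoeffding's inequality and a union bound, the final estimates use $O(\beta^{-3}\ln(2/\beta))$ labels. □

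Stop the algorithm if it would exceed 50 times this bound. This adds at most $0.02$ to its failure probability, so Theorems 3–5 prove Theorem 1(a).

## 5. LOWER BOUNDS AND EXAMPLES

### 5.1 Proof of Theorem 1(b)

Take a chain of length $L$. Form a corpus whose $i$th block has $b_0\lceil1+1/\gamma\rceil^i$ items with feature $x_i$. Every nonempty classifier is a union of blocks. Its precision is within $\gamma$ of the mean label in its last block, and the last block of $h_i$ is block $i$.

Under $\mathbb P_0$, let all labels be independent Bernoulli$(\tau-3\gamma)$ variables. Under $\mathbb P_i$, change the parameter in block $i$ to $\tau+2\gamma$. Choose $b_0$ so large that, under each law, all block means are within $\gamma/2$ of their parameters with probability $0.99$.

On that event, (1) forces the output to be empty under $\mathbb P_0$ and to have last block $i$ under $\mathbb P_i$. A valid algorithm therefore identifies the law with probability at least $0.89$. We may assume that it never repeats a query. The relative entropy between the two Bernoulli laws is at most $C_\tau\gamma^2$ in either direction.

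Suppose that the algorithm makes at most $n$ queries, of which $T_i$ fall in block $i$. The chain rule and data processing give

$$C_\tau\gamma^2\,\mathbb E_0T_i\ge\mathrm{kl}(0.89,0.11)>1.$$

Summing over $i$ gives $n\ge c_\tau L/\gamma^2$.

If the algorithm is non-adaptive, choose $i$ uniformly from $\{1,\dots,L\}$ and condition on the query set. At least half of the blocks receive at most $2n/L$ queries. For $L>2$, Fano's inequality on these blocks gives

$$0.89\le\frac12+\frac{2C_\tau\gamma^2n/L+\ln2}{\ln(L/2)}.$$

Hence $n\ge c_\tau L\ln(2L)/\gamma^2$ once $L$ exceeds an absolute constant. For smaller $L$, the adaptive bound suffices. □

### 5.2 Proof of Theorem 1(c)

The upper bounds follow from part (a) and from $Q(N)\le N$.

For the lower bounds, suppose that a corpus has $k$ disjoint nonempty blocks, each making up at least a $\tau$ fraction of some classifier. If all labels are zero, the output must be empty. If exactly one block is labeled positive, the output must be nonempty. The two executions agree until that block is queried. So under the zero labeling each block is queried with probability at least $0.8$, and $Q(N)\ge0.8k$.

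If $s=\infty$, a star gives $N$ blocks of one item each.

If $L=\infty$, let $b_1=\lceil1/(1-\tau)\rceil$. Along a chain of length $k=\lfloor\log_{b_1}N\rfloor$, use $b_1^{i-1}$ items with feature $x_i$. The corpus has at most $N$ items, and block $i$ makes up at least a fraction $1-1/b_1\ge\tau$ of $h_i$.

Finally, take $s$ disjoint infinite lists, and let $\mathcal H$ consist of their finite prefixes. This class has star number $s$. Applying the preceding construction to each list gives $s\max\{1,\lfloor\log_{b_1}(N/s)\rfloor\}$ blocks within $N$ items. □

### 5.3 Examples

The tolerances are fixed in the following examples.

1. **Arbitrary candidates.** Any $m$ classifiers require only $O(m)$ labels. A chain gives a nonsingular triangular submatrix, so $m$ may be replaced by the rank of the prediction matrix over any field.
2. **Combinations of rules.** Closing a class under unions changes neither $L$ nor $s$: in a chain or star, replace each union by a member that contains $x_i$. Thus the best of the $2^m$ unions of $m$ rules can also be selected with $O(m)$ labels.
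3. **Disjunctions of thresholds.** Suppose that a classifier fires when any of $d$ scores exceeds its own threshold. Each score can isolate at most one point of a star, so $s\le d$. For $N\ge d$, the cost is $O(d\log(eN/d))$. The case $d=1$ includes the experiments in [4].
4. **Conjunctions and linear classifiers.** Conjunctions of two thresholds isolate each point $(i,-i)$, and halfplanes isolate each point of a circle. Both classes have small VC dimension, yet both require $\Theta(N)$ labels in the worst case.

## 6. RELATED WORK

The selection problem and its two tolerances come from Bennett *et al.* [4]. Earlier, Arasu *et al.* [1] studied record matching under a monotonicity assumption, and Bellare *et al.* [3] gave a reduction to ordinary active learning. Kang *et al.* [13] select thresholds with precision guarantees. Jain and Jamieson [11] give instance-dependent bounds for general classes under a false-discovery constraint, in terms of gaps and local VC dimensions. Kuboyama [14] studies label certificates for choosing among selective predictors on a fixed corpus. Our bounds instead characterize the worst case of each class.

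The closest mathematical work is that of Brakensiek and Guruswami [6]. They construct weighted subsets that preserve the size of every member of a set system to relative error $\eta$, using $O(s\log^6N/\eta^2)$ points. They call $s$ the non-redundancy. For weighted systems they obtain the corresponding result with chain length, a parameter also used in [5]. A later proof by contraction reduces the logarithmic factors [7]. We take from [6] both the passage to the union closure and the use of Gilmer's entropy method [9, 20] to show that sparse random members have low entropy. Our additions are the scale-by-scale estimate of Lemma 2, the capped sampling theorem, and the recursive algorithm that removes the remaining logarithm.

Several other ingredients have precedents. Repeated random halving follows Talagrand [21]. The quantity $u(X)$ is a total sensitivity in the sense of Langberg and Schulman [15]. Chaining of information bounds appears in Asadi *et al.* [2].

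Our $s$ is the star number of Hanneke and Yang [10], centered at the empty classifier. They use star numbers to describe minimax active learning under classification error. For independent arms, the linear cost of selection is due to Even-Dar *et al.* [8] and Mannor and Tsitsiklis [17], and Jamieson *et al.* [12] study the additional cost of non-adaptive sampling. Our lower bounds apply these standard arguments along a chain.

## 7. CONCLUSION

For maximizing recall under a precision constraint, chain length plays the part that VC dimension plays in ordinary classification. At fixed tolerances it determines the worst-case label cost up to a constant factor, and adaptivity saves a factor of order $\log(2L)$ for every class of finite chain length. Together with the star number, it also determines how the cost grows with the corpus.

Two gaps remain. When $\epsilon\ge\gamma$, our non-adaptive bounds match jointly in $L$ and $\gamma$, but our adaptive bounds match only in each parameter separately. Jointly, they differ by a factor of order $\min\{\log(2L),\gamma^{-1}\log(2/\gamma)\}$. We also do not determine the optimal dependence on $\epsilon$ when $\epsilon$ is much smaller than $\gamma$.
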